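# Learning Minimum Residual Alternating Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm AL\*\* of Berndt, Liśkiewicz, Lutter, and Reischuk learns a residual alternating automaton (RAFA) for every regular language. Its cost is polynomial in the sizes $\kappa$ and $\hat\kappa$ of the minimal DFAs for the language and its reverse, and its output is minimum only if it happens to find an optimal basis. We improve both guarantees. Let $d\le\min\{\kappa,\hat\kappa\}$ be the Hankel rank of the language over GF(2). We show that an RAFA with at most $d(d+1)/2$ states always exists, that this bound is tight, and that such an automaton can be learned with $d$ equivalence queries and a number of membership queries quadratic in $d$. On some languages AL\*\* needs $2^{d^{\Omega(1)}}$ queries. With $\lceil 2\log d\rceil$ further equivalence queries we obtain an RAFA with the minimum number of states, for every language over at least two letters and in time polynomial in $\kappa$ and $\hat\kappa$. Without these queries we come within a factor $1+2\ln\hat\kappa$ of the minimum, and the constant 2 is optimal unless P = NP.

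## 1 Introduction

An algorithm that infers a finite automaton should ask few questions and return a small automaton whose states can be interpreted. Alternating automata (AFA) [6] are attractive targets because they can be far smaller than deterministic (DFA), nondeterministic (NFA) or universal ones. An interpretation of the states is provided by *residuality* [7], which requires every state to accept exactly the continuations of some prefix.

In Angluin's model [1] the learner asks membership and equivalence queries. Write $k$ for the alphabet size, $\ell$ for the length of the longest counterexample, and $\kappa,\hat\kappa$ for the sizes of the minimal DFAs for the target and its reverse. The algorithm L\*, as refined by Rivest and Schapire [19], finds the minimal DFA with $\kappa$ equivalence and $O(k\kappa^2+\kappa\log\ell)$ membership queries. The algorithm NL\* [5] learns residual NFAs. Angluin, Eisenstat, and Fisman [2] extended the approach to AFAs with their algorithm AL\*.

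Berndt, Liśkiewicz, Lutter, and Reischuk [4] showed that AL\* can return a non-residual automaton, and they repaired this defect. Their main theorem states that AL\*\* outputs a residual AFA (RAFA) after at most $\kappa$ equivalence and $(k+1)\kappa\hat\kappa\ell$ membership queries. The number of states is minimum if the basis found is optimal. As they point out, an observation table need not contain any optimal basis. Later work has not closed this gap. The algebraic method of van Heerdt et al. [11] gives generating sets that are minimal under inclusion, and Kinoshita and Waga [15] minimize within the current table.

A separate line of research concerns multiplicity automata. Beimel et al. [3] learn them at a cost polynomial in the rank $d$ of the Hankel matrix. Over GF(2) this rank is at most $\min\{\kappa,\hat\kappa\}$ and can be exponentially smaller. The transitions of such an automaton are parities. An AFA can simulate them by adding complemented states, but this destroys residuality, and restoring residuality can cost exponentially many states for general AFAs [4, Theorem 5].

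We show that for automata over GF(2) the cost is only quadratic. Combined with the method of [3], this gives a learning algorithm $\mathrm{AL}^\oplus$ with the following guarantees. Here $\rho$ is the minimum number of states of an RAFA for the target.

| | equivalence queries | membership queries | states |
|---|---|---|---|
| AL\*\* [4] | $\kappa$ | $(k+1)\ell\kappa\hat\kappa$ | $\rho$ if the basis is optimal |
| $\mathrm{AL}^\oplus$ | $d$ | $(k+1+\lceil\log\ell\rceil)d^2$ | $\le d(d+1)/2$ |
| with greedy reduction | $d$ | the same | also $\le(1+2\ln\hat\kappa)\rho$ |
| with exact reduction, $k\ge2$ | $d+\lceil2\log d\rceil$ | the same | $\rho$ |

The query bounds in the second row never exceed those in the first. They come from [3], and our contribution is to attain them with small residual automata. The running time of $\mathrm{AL}^\oplus$ is polynomial in $d,k,\ell$ when transitions are encoded as span programs. With ordinary formulas it is polynomial in $\hat\kappa,k,\ell$, and we prove that formulas do not allow time polynomial in $d$. Both reductions take time polynomial in $\kappa,\hat\kappa,k$.

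The exact reduction lets the teacher solve an NP-hard problem by means of non-residual hypotheses. Some such help is necessary. We prove that the ratio of the greedy reduction is asymptotically optimal for efficient learners whose hypotheses are certified to be residual, unless P = NP.

Section 2 fixes notation. Section 3 converts linear automata into RAFAs. Section 4 presents the learning algorithm, the main theorem and the approximation threshold. Section 5 gives lower bounds on the size of RAFAs, and Section 6 concludes. Two longer proofs are in the appendices.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\epsilon$ for the empty word, $\triangle$ for symmetric difference and $\log$ for the binary logarithm. Linear algebra is over GF(2) unless stated otherwise. The alphabet is $\Sigma$, and $k=|\Sigma|$.

### 2.1 Automata

**Definition 1.** An *AFA* $\mathfrak A=(Q,Q_0,F,\delta)$ has a finite set $Q$ of states and a set $F\subseteq Q$ of accepting states. The initial configuration $Q_0$ and the transitions $\delta(q,a)$ are formulas over $Q$ built from $\wedge,\vee,\top,\bot$. The set $Z(v)$ of states that accept a word $v$ is given by
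$$Z(\epsilon)=F,\qquad Z(av)=\{q\mid Z(v)\models\delta(q,a)\}.$$
We put $L(\mathfrak A)=\{v\mid Z(v)\models Q_0\}$ and $L(\mathfrak A_q)=\{v\mid q\in Z(v)\}$. The AFA is *in DNF* if all its formulas are in disjunctive normal form.

A monotone *span program* [14] over $Q$ consists of a target vector $t$ and a vector $s_q$ for each $q\in Q$. It abbreviates the DNF whose monomials are the sets $S\subseteq Q$ with $\sum_{q\in S}s_q=t$. A set $Z$ satisfies this DNF iff $t\in\operatorname{span}\{s_q\mid q\in Z\}$, which Gaussian elimination decides. Span programs thus change only the encoding of an AFA, and membership remains decidable in polynomial time.

### 2.2 Residuality

The *residuals* of a regular language $L$ are the sets $u^{-1}L=\{v\mid uv\in L\}$. An AFA $\mathfrak A$ is an *RAFA* if each state $q$ has a *witness* $u_q$ with $L(\mathfrak A_q)=u_q^{-1}L(\mathfrak A)$. Let $\rho$ be the least number of states of an RAFA for $L$. We allow $Q=\emptyset$, so $\rho=0$ exactly for $L=\emptyset$ and $L=\Sigma^*$.

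The matrix that records at position $(u,v)$ whether $uv\in L$ has $\kappa$ distinct rows and $\hat\kappa$ distinct columns. Deleting repetitions gives the *complete table* of $L$.

**Definition 2.** A set $R$ *separates* the ordered pair $(v,v')$ if $v\in R$ and $v'\notin R$. A set $P$ of residuals is a *basis of $L$* if every pair separated by some residual is separated by a member of $P$.

The next lemma applies the basis construction of [2,4] to the complete table (compare [4, Lemmas 10 and 11]).

**Lemma 1.** *The state languages of an RAFA for $L$ form a basis. Conversely, every basis $P$ is the state set of an RAFA for $L$ in DNF with at most $\hat\kappa$ monomials per formula. Hence $\rho$ is the minimum size of a basis.*

*Proof.* If no state language separates $(v,v')$, then $Z(v)\subseteq Z(v')$. Monotonicity gives $Z(uv)\subseteq Z(uv')$ for all $u$, so no residual separates the pair.

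For the converse, associate with a residual $R$ the formula
$$\psi_R=\bigvee_{v\in R}\ \bigwedge_{p\in P,\ v\in p}p,$$
where $v$ ranges over representatives of the columns. The set $\{p\in P\mid w\in p\}$ satisfies $\psi_R$ iff there is a $v\in R$ such that no member of $P$ separates $(v,w)$. Since $P$ is a basis, this holds iff $w\in R$. Put $Q_0=\psi_L$, $\delta(p,a)=\psi_{a^{-1}p}$ and $F=\{p\mid\epsilon\in p\}$. Induction on $|w|$ gives $Z(w)=\{p\mid w\in p\}$, which proves the claim. □

### 2.3 Learning Algorithms

A membership query asks whether a word lies in $L$. An equivalence query presents an AFA $\mathfrak A$. The teacher either confirms $L(\mathfrak A)=L$ or returns an arbitrary word of $L\triangle L(\mathfrak A)$. All our learners are deterministic.

**Definition 3.** Let $f(w)=1$ if $w$ and $\epsilon$ are both in $L$ or both outside $L$, and $f(w)=0$ otherwise. The *rank* $d$ of $L$ is the rank of the Hankel matrix $(f(uv))_{u,v\in\Sigma^*}$.

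Thus $f(\epsilon)=1$ and $L=f^{-1}(b)$, where $b=1$ iff $\epsilon\in L$. Counting distinct rows and columns shows $d\le\min\{\kappa,\hat\kappa\}$.

A *linear automaton* of dimension $n$ consists of a row vector $\alpha$, an $n\times n$ matrix $\mu(a)$ for each letter, and a column vector $\omega$. It computes $h(w)=\alpha\mu(w)\omega$, where $\mu(a_1\cdots a_m)=\mu(a_1)\cdots\mu(a_m)$.

## 3 Residual Automata from Linear Automata

The reachable vectors $\alpha\mu(u)$ of a linear automaton represent residuals. A set that spans them linearly need not generate them by unions and intersections. We show that it is enough to span their *squares* $r^{\mathsf T}r$. The argument is related to Gál's description of span programs by sums of rank-one matrices [10].

**Lemma 2.** *Let $P$ be a set of row vectors and suppose $r^{\mathsf T}r\in\operatorname{span}\{p^{\mathsf T}p\mid p\in P\}$. Then for every column vector $y$ and every bit $b$,*
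$$ry=b\iff (r,b)\in\operatorname{span}\{(p,b)\mid p\in P,\ py=b\}.$$

*Proof.* Suppose $(r,b)=\sum_{p\in S}(p,b)$, with $py=b$ for all $p\in S$. Then $ry=\sum_{p\in S}b=b$.

For the other direction write $r^{\mathsf T}r=\sum_{p\in S}p^{\mathsf T}p$, and let $S_j=\{p\in S\mid py=j\}$. Multiplying by $y^{\mathsf T}$ from the left gives
$$(ry)\,r=\sum_{p\in S_1}p.$$
Comparing diagonals gives $r=\sum_{p\in S}p$. Adding the two equations yields
$$(1+ry)\,r=\sum_{p\in S_0}p.$$
So $ry=b$ implies $r=\sum_{p\in S_b}p$ for either value of $b$. Multiplying by $y$ gives $b=\sum_{p\in S_b}b$. Therefore $(r,b)=\sum_{p\in S_b}(p,b)$. □

**Theorem 1.** *Let a linear automaton of dimension $n$ compute $h$, and let $b$ be a bit. Then $h^{-1}(b)$ has an RAFA with at most $n(n+1)/2$ states. Its span programs and witnesses can be computed in time polynomial in $n$ and $k$.*

*Proof.* Start with $P=\emptyset$ and a queue containing $\epsilon$. Repeatedly remove a word $u$ from the queue and let $r=\alpha\mu(u)$. If the square of $r$ is not spanned by the squares of $P$, add $r$ to $P$, record $u_r=u$, and enqueue $ua$ for every $a\in\Sigma$.

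The squares of $P$ are linearly independent symmetric matrices, so $|P|\le n(n+1)/2$ and the procedure takes polynomial time. At its end, Lemma 2 applies to $r=\alpha$ and to every $r=p\mu(a)$ with $p\in P$ and $a\in\Sigma$.

Let $\varphi_r$ be the span program with target $(r,b)$ and vectors $s_p=(p,b)$. Define an AFA by
$$Q=P,\qquad Q_0=\varphi_\alpha,\qquad F=\{p\mid p\omega=b\},\qquad\delta(p,a)=\varphi_{p\mu(a)}.$$
We claim that $Z(v)=\{p\mid p\mu(v)\omega=b\}$. For $v=\epsilon$ this is the definition of $F$. The step from $v$ to $av$ is Lemma 2 with $r=p\mu(a)$ and $y=\mu(v)\omega$. Lemma 2 with $r=\alpha$ now shows that the AFA accepts $h^{-1}(b)$. Finally, state $p$ accepts $\{v\mid h(u_pv)=b\}$, so $u_p$ is a witness. □

An unambiguous NFA, read modulo 2, is a linear automaton for the same language. It therefore has an equivalent RAFA with quadratically many states, in contrast to general NFAs [4, Section 5].

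## 4 Learning Alternating Automata

### 4.1 Analysis of $\mathrm{AL}^\oplus$

The algorithm follows the multiplicity automata learner of [3], with binary search on counterexamples as in [19], and passes every hypothesis through Theorem 1. We include the short analysis to obtain explicit constants.

The algorithm maintains words $u_1,\dots,u_n$ and $v_1,\dots,v_n$. Put
$$M=(f(u_iv_j))_{i,j},\qquad M_a=(f(u_iav_j))_{i,j},\qquad \operatorname{col}(v)=(f(u_iv))_i.$$
If $M$ is invertible, let $\mathfrak H$ be the linear automaton with
$$\alpha=(1,0,\dots,0),\qquad\mu(a)=M_aM^{-1},\qquad\omega=\operatorname{col}(\epsilon).$$

> 1. Query $\epsilon$ to determine $b$. Set $n=1$ and $u_1=v_1=\epsilon$.
> 2. Fill in the missing entries of $M$ and of all $M_a$ by membership queries.
> 3. Convert $\mathfrak H$ and $b$ into an RAFA by Theorem 1 and ask an equivalence query. If it succeeds, return this RAFA.
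> 4. Find a suffix $av$ of the counterexample and an index $i$ with $f(u_iav)\ne(\mu(a)\operatorname{col}(v))_i$.
> 5. Set $u_{n+1}=u_ia$ and $v_{n+1}=v$, increase $n$, and go to step 2.
>
> **Algorithm 1:** $\mathrm{AL}^\oplus$ with target $L=f^{-1}(b)$.

Let $\ell\ge1$ bound the lengths of the counterexamples received in step 3.

**Lemma 3.** *Step 4 can be performed with at most $n\lceil\log\ell\rceil$ membership queries, and $M$ is always invertible.*

*Proof.* Initially $M=(1)$. Assume that $M$ is invertible, and call a word $v$ *good* if $\operatorname{col}(v)=\mu(v)\omega$. Testing this takes $n$ queries. The empty word is good. The counterexample $w$ is known to violate the equation in the first coordinate.

Binary search with $\lceil\log\ell\rceil$ tests finds a suffix $av$ of $w$ that is not good although $v$ is. Then $\operatorname{col}(av)\ne\mu(a)\operatorname{col}(v)$, and we know a coordinate $i$ in which they differ. If $av=w$, we take $i=1$.

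Step 5 extends $M$ by the column $\operatorname{col}(v)$, the $i$-th row of $M_a$, and the corner entry $f(u_iav)$. The Schur complement of $M$ in this matrix is
$$f(u_iav)-(M_aM^{-1}\operatorname{col}(v))_i\ne0,$$
so the new matrix is invertible. □

**Lemma 4.** *From the final automaton $\mathfrak H$, the complete table of $L$ can be computed in time polynomial in $\kappa,\hat\kappa,k$. The output of $\mathrm{AL}^\oplus$ can be replaced by an RAFA in DNF with the same state languages in time polynomial in $\hat\kappa,k$.*

*Proof.* Lemma 3 gives $n\le d$. Since $\mathfrak H$ computes $f$, the Hankel matrix is the product of the matrix with rows $\alpha\mu(u)$ and the matrix with columns $\mu(v)\omega$. Hence $n=d$, and both factors have rank $d$. It follows that distinct vectors $\alpha\mu(u)$ give distinct rows of the Hankel matrix, and likewise for columns.

Breadth-first search enumerates the $\kappa$ row vectors and the $\hat\kappa$ column vectors. Their products give the table. For the second claim apply Lemma 1 to the state languages. The required formulas depend only on the column vectors and on the rows $\alpha$, $p$ and $p\mu(a)$ for states $p$. □

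The following standard simulation serves teachers that accept only formulas.

**Lemma 5.** *From a linear automaton of dimension $n$ computing $h$, one can construct in polynomial time an AFA for $h^{-1}(b)$ with $2n$ states and formulas of size $O(n^2)$.*

*Proof.* For $j\in[n]$ and a bit $\beta$, the state $(j,\beta)$ is to accept $v$ iff $(\mu(v)\omega)_j=\beta$. The initial condition and each transition prescribe the parity of a set of coordinates. Parity has formulas of size $O(n^2)$ with negations only at the variables. Replace each positive literal $j$ by $(j,1)$ and each negative one by $(j,0)$. □

### 4.2 Learning Minimum Residual Alternating Automata

In [4], an equivalence query on an auxiliary automaton tests residuality. Once $L$ is known, such a query can also search for a small basis.

**Lemma 6.** *Let $k\ge2$ and $t\ge 0$. Given the final automaton $\mathfrak H$, one equivalence query either yields a basis of size at most $t$ or shows that none exists. The hypothesis is in DNF and is constructed in time polynomial in $\kappa,\hat\kappa,k$. Every counterexample has length $\kappa$.*

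*Proof.* Name two of the letters $0$ and $1$, and let $R_1,\dots,R_\kappa$ be the residuals. Let $B$ consist of the words $x\in\{0,1\}^\kappa$ with at most $t$ ones for which $\{R_i\mid x_i=1\}$ is a basis.

The language $B$ is the intersection of at most $\hat\kappa^2+1$ languages, each with a complete DFA of $O(\kappa^2)$ states. One DFA checks the letters, the length and the number of ones. For each pair of columns separated by a residual, another DFA checks that $x_i=1$ for some $R_i$ separating it.

Take the disjoint union of these DFAs, the minimal DFA for $L$, and complemented copies of all of them. Denote the initial states by $s_j$, $s$, $\bar s_j$ and $\bar s$, respectively. With initial configuration
$$\Bigl(\bar s\wedge\bigwedge_j s_j\Bigr)\vee\bigvee_j\,(s\wedge\bar s_j)$$
this AFA accepts $L\triangle B$. Its counterexamples are exactly the words of $B$. □

We can now state the main result.

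**Theorem 2.** *Let $L$ be a regular language of rank $d$.*

*(a) $\mathrm{AL}^\oplus$ returns an RAFA for $L$ with at most $d(d+1)/2$ states. It asks at most $d$ equivalence queries and $(k+1+\lceil\log\ell\rceil)d^2$ membership queries, and runs in time polynomial in $d,k,\ell$. All hypotheses are RAFAs given by span programs, with witnesses.*

*(b) Without further queries, and in additional time polynomial in $\kappa,\hat\kappa,k$, one obtains an RAFA in DNF with at most $\min\{d(d+1)/2,\ (1+2\ln\hat\kappa)\rho\}$ states.*

*(c) If $k\ge2$, then at most $\lceil2\log d\rceil$ further equivalence queries, and additional time polynomial in $\kappa,\hat\kappa,k$, yield an RAFA in DNF with exactly $\rho$ states.*

*If the teacher accepts only formulas, all bounds remain valid, but the hypotheses in (a) need not be residual.*

*Proof.* (a) By Lemma 3, $M$ is an invertible submatrix of the Hankel matrix. Thus $n\le d$, and there is one equivalence query for each value of $n$. Steps 1 and 2 use at most $(k+1)d^2$ membership queries in total. Step 4 uses at most $\sum_{n<d}n\lceil\log\ell\rceil$. All queried words have length at most $d+\ell$. The remaining claims follow from Theorem 1.

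(b) By Lemmas 1 and 4, finding a basis is an explicit set cover problem with $\kappa$ sets, at most $\hat\kappa^2$ elements, and optimum $\rho$. The greedy algorithm [12] achieves the ratio $1+2\ln\hat\kappa$. This is the method of [4, Section 4.3], applied to the complete table. Take the smaller of the greedy basis and the basis from (a).

(c) If $\kappa=1$, the empty basis suffices. Otherwise $1\le\rho\le d(d+1)/2\le d^2$, and (a) supplies a basis within this range. Binary search with Lemma 6 finds a minimum basis, to which we apply Lemma 1.

For the last assertion use Lemma 5 in step 3, and apply Theorem 1 only to the final automaton. □

For $k\ge2$, the total number of queries is optimal as a function of $k$ and $d$, apart from the term in $\log\ell$. The argument is the usual one for multiplicity automata (compare [16]). Fix a letter $a$. Every subset of
$$\{a^i\sigma a^j\mid 0\le i,j<n,\ \sigma\ne a\}$$
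has rank at most $2n+1$, because all but $n$ of its residuals are subsets of $\{a^j\mid j<n\}$. An adversary can answer each query while fixing the membership of at most one of these words. Hence $(k-1)n^2$ queries are necessary.

### 4.3 Approximating the Minimum Basis

When unordered pairs of $N$ points have to be separated, the greedy ratio $1+2\ln N$ can be improved to $1+\ln N$ [20]. No such improvement is possible in Theorem 2(b).

**Theorem 3.** *Let $0<\eta<1$. Unless P = NP, no polynomial time algorithm, given a finite language $L\subseteq\{0,1\}^*$ as a list of words, always outputs an RAFA for $L$ with at most $((2-\eta)\ln\hat\kappa+O(1))\rho$ states.*

The proof is given in Appendix A. To transfer the result to learners, we show that the teacher's task is easy for hypotheses with witnesses.

**Lemma 7.** *Given the minimal DFA for the reverse of $L$ and an RAFA $\mathfrak A$ with witnesses, an equivalence query can be answered in polynomial time. The counterexample has length at most $\hat\kappa$ plus the length of the longest witness.*

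*Proof.* Associate with a word $v$ the pair consisting of its column in the complete table and its set $Z(v)$ in $\mathfrak A$. Explore these pairs breadth-first, starting from $\epsilon$ and prepending letters.

Stop as soon as two words $v,v'$ have the same column and some state $q$ lies in $Z(v)\triangle Z(v')$. Then $\mathfrak A$ accepts exactly one of $u_qv$ and $u_qv'$, whereas $L$ contains both or neither. So one of them is a counterexample. This case occurs at the latest when $\hat\kappa+1$ pairs have been found.

Otherwise the search ends with at most $\hat\kappa$ pairs. Each pair determines membership in both $L$ and $L(\mathfrak A)$, so we compare these directly. □

**Corollary 1.** *Consider learners that run in time polynomial in $\kappa,\hat\kappa,k,\ell$ and whose hypotheses are RAFAs with witnesses, of total size polynomial in $\kappa,\hat\kappa,k$. Such a learner can guarantee the ratio $1+2\ln\hat\kappa$. Unless P = NP, none can guarantee $(2-\eta)\ln\hat\kappa+O(1)$.*

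*Proof.* The first claim is Theorem 2(a,b). For a finite language given as a list, both minimal DFAs are computable in polynomial time. By Lemma 7 the teacher can be simulated in polynomial time with polynomially bounded $\ell$. Now apply Theorem 3. □

## 5 On the Size of Residual AFAs of Small Rank

The bound on the number of states in Theorem 2(a) is exact.

**Theorem 4.** *For every $d\ge1$ there is a language of rank $d$ over three letters with $\rho=d(d+1)/2$.*

*Proof.* Let three letters act on $\{0,\dots,d\}$ as generators of the monoid of all maps of this set to itself. Put $g_i(w)=1$ if $w$ maps $i$ to $0$, and $g_i(w)=0$ otherwise. Let
$$L=\{w\mid g_0(w)+g_1(w)=1\}.$$
Then $\epsilon\in L$. The nonempty residuals are the sets $R_{ij}$ with characteristic functions $g_i+g_j$, one for each two-element set $\{i,j\}$. Every subset of $\{0,\dots,d\}$ is the preimage of $0$ under some word. Thus the $g_i$ are linearly independent, and $L$ has rank $d$.

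Choose words $v$ and $v'$ under which the preimages of $0$ are $\{i\}$ and $\{i,j\}$, respectively. The only residual separating $(v,v')$ is $R_{ij}$. Hence every basis contains all $\binom{d+1}2$ nonempty residuals. □

Although few states suffice, their transitions may require very large formulas. Additional states do not remove this obstacle.

**Theorem 5.** *For every $n\ge2$ there are regular languages $A_n$ and $B_n$ over five letters with the following properties.*

*(a) $A_n$ has rank $O(n^4)$. Every RAFA in DNF for $A_n$ has at least $2^n-1$ states or a formula with at least $2^n$ monomials.*

*(b) $B_n$ has rank $2^{O(\log^2n)}$. Every RAFA for $B_n$ has at least $2^n-1$ states or a formula with at least $2^{n-1}$ binary operators.*

The construction is in Appendix B. Part (b) shows that no learner that writes its RAFA with formulas can run in time polynomial, or even quasi-polynomial, in $d$. Part (a) separates the algorithms themselves.

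**Corollary 2.** *On $A_n$, every run of AL\*\* asks at least $2^n-1$ membership queries, whereas $\mathrm{AL}^\oplus$ asks $O(n^8(1+\log\ell))$ queries in total.*

*Proof.* Let $U$ and $V$ be the final sets of prefixes and suffixes of AL\*\*. Its output is an RAFA in DNF with at most $|U|$ states and at most $|V|$ monomials per formula. Every word of $U\cup V$ has been queried. Apply Theorems 5(a) and 2(a). □

The table collects the worst-case bounds for RAFAs of languages of rank $d$ over a fixed alphabet of at least five letters.

| states | size with span programs | size with formulas | size in DNF |
|---|---|---|---|
| $d(d+1)/2$ | $d^{O(1)}$ | $2^{2^{\Omega(\sqrt{\log d})}}$ | $2^{\Omega(d^{1/4})}$ |

## 6 Discussion

The number of queries needed to learn a residual alternating automaton can be bounded in terms of the rank of the target, in place of the sizes of its two minimal DFAs. Over at least two letters, logarithmically many extra queries remove the optimality assumption from the main theorem of [4]. For learners whose hypotheses come with witnesses, the best polynomial time ratio is $(2+o(1))\ln\hat\kappa$ unless P = NP.

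Two questions remain. Lemma 6 needs two letters, and we do not know whether its short counterexamples can be retained for unary languages. Also, when $d$ is close to $\kappa$ and counterexamples are very long, the DFA learner of [19] has the better bound on membership queries. Both reductions can be applied to its output, but it would be preferable to have a single algorithm with $d$ equivalence and $O(kd^2+d\log\ell)$ membership queries.

## Appendix A: Proof of Theorem 3

We adapt the set cover reduction of Feige [9] and Moshkovitz [17]. The factor 2 comes from a new gadget, which distributes the labels between the two components of an ordered pair. Padding then turns the resulting set system into a language. We use two known results.

**Label cover** [8, Corollary 1.4]. An instance is a bipartite multigraph with edge set $E$ and a partial map $\pi_e:[n]\to[n]$ for each edge. A labelling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left endpoint to that of its right endpoint. The *value* is the largest fraction of edges that one labelling satisfies. For instances of size $n$, it is NP-hard to distinguish value 1 from value at most $\log^{-3}n$.

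Replace each edge of relative weight $w$ by $\lceil n^2w\rceil$ parallel copies. Then $n^2\le|E|\le2n^2$, and the two cases have value 1 and $O(\log^{-3}n)$.

**Anti-universal sets** [18]. For fixed $D\ge2$ and $t=O(\log n)$, one can construct in polynomial time a set $X$ of maps $[n]\to[D]$ with
$$|X|\le\bigl(D/(D-1)\bigr)^t\,t^{O(\log t)}\log n$$
and the following property. For every $J\subseteq[n]$ with $|J|\le t$ and every $\iota:J\to[D]$, some $x\in X$ differs from $\iota$ at every point of $J$.

Put $t=\lceil C\ln n\rceil$. The constants $D$ and $C$ will be fixed at the end.

### The set system

A *block* is a tuple $(z;e_1,c_1,\dots,e_D,c_D)$. Here $z\in\{0,\dots,n\}$, the edges $e_i$ share their right endpoint, and $c_i$ is an edge with the same left endpoint as $e_i$.

Encode blocks by binary words $g$ of one fixed length, and members of $X$ by binary words of another. Choose both lengths as small as possible and assign surplus codes arbitrarily, so that every code has a meaning. We identify a code with the object it denotes. Let $q=O(\log n)$ be the sum of the two lengths, and let $W=\{0,1\}^{q+1}$. The pairs $(0gx,1gy)$, with the same code $g$ on both sides, are called *hard*.

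For $i\in[D]$, $c\in E$ and $\lambda\in[n]$, define a *label set* $S(i,c,\lambda)\subseteq W$. It contains words with block code $g$ only if $c_i=c$ in that block and $\beta=\pi_{e_i}(\lambda)$ is defined. In that case:

- If $\beta\le z$, it contains the words $0gx$ with $x(\beta)=i$, and no word $1gy$.
- If $\beta>z$, it contains all words $0gx$, and the words $1gy$ with $y(\beta)\ne i$.

It then separates the hard pair $(0gx,1gy)$ precisely when
$$\bigl(\beta\le z\text{ and }x(\beta)=i\bigr)\quad\text{or}\quad\bigl(\beta>z\text{ and }y(\beta)=i\bigr).\tag{1}$$

For $s\in[q]$ and a bit $\sigma$, let $Y_{s,\sigma}=\{w\in\{0,1\}^q\mid w_s=\sigma\}$. The *auxiliary sets* are
$$1Y_{s,\sigma},\qquad 0Y_{s,\sigma}\cup1\{0,1\}^q,\qquad\{0,1\}Y_{s,\sigma},$$
where the third kind is included only for positions $s$ of the block code. There are at most $6q$ auxiliary sets, and none separates a hard pair.

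They separate every other ordered pair of distinct words in $W$. The first kind handles pairs whose first word begins with 1. The second handles pairs in which both words begin with 0. The third handles pairs with different block codes.

**Lemma 8.** *If the value is 1, then at most $D|E|$ label sets suffice to separate all hard pairs. If the value is $O(\log^{-3}n)$, then every family of label sets separating all hard pairs has at least $(2-o(1))t|E|$ members.*

*Proof.* Given a satisfying labelling, choose $S(i,c,\lambda)$ for all $i$ and $c$, where $\lambda$ labels the left endpoint of $c$. For a hard pair, let $\beta$ label the common right endpoint in its block. Take $i=x(\beta)$ if $\beta\le z$, and $i=y(\beta)$ otherwise. By (1), the set chosen for $(i,c_i)$ separates the pair.

For the second claim, let $K$ be a set of triples whose label sets separate all hard pairs. Define the lists $\Lambda_i(c)=\{\lambda\mid(i,c,\lambda)\in K\}$. Choose a right vertex with probability proportional to its degree. Choose $e_1,\dots,e_D$ independently and uniformly among its edges. Then choose each $c_i$ independently and uniformly among the edges at the left endpoint of $e_i$. Every $c_i$ is uniform in $E$, so
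$$N=\sum_{i=1}^D|\Lambda_i(c_i)|$$
has expectation $|K|/|E|$.

Say that $i\ne j$ *collide* if $\pi_{e_i}(\Lambda_i(c_i))$ and $\pi_{e_j}(\Lambda_j(c_j))$ intersect. We show that $N\le2t$ forces a collision. Otherwise each $\beta$ in the union $J$ of these images comes from a unique index $\iota(\beta)$. Since $|J|\le2t$, there is a $z$ such that at most $t$ elements of $J$ are $\le z$ and at most $t$ are $>z$. Choose $x\in X$ differing from $\iota$ throughout the lower part, and $y\in X$ differing from $\iota$ throughout the upper part. By (1), no set from $K$ separates the resulting hard pair, a contradiction.

Fix $i\ne j$ and label the vertices independently at random as follows.

- At a left vertex, choose an incident edge $c$ and then a label from $\Lambda_i(c)$.
- At a right vertex, choose an incident edge $e'$, an edge $c'$ at the left endpoint of $e'$, and $\lambda'\in\Lambda_j(c')$. Use the label $\pi_{e'}(\lambda')$.

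All choices are uniform, and an undefined label is replaced arbitrarily. For a uniform edge $e$, the tuple $(e,c,e',c')$ formed by the choices at its endpoints is distributed as $(e_i,c_i,e_j,c_j)$. If both lists have size at most $2t$ and their images intersect, then $e$ is satisfied with probability at least $(2t)^{-2}$. Thus the probability that $N\le2t$ and $i,j$ collide is at most $4t^2$ times the value.

Summing over $i,j$ gives $\Pr[N\le2t]=O(D^2t^2/\log^3n)=o(1)$. Hence $|K|/|E|\ge(1-o(1))2t$. □

We can test in polynomial time whether every hard pair is separated by some label set. If not, the value is not 1 and the instance is decided. Assume from now on that the test succeeds.

### The language

List the label sets and auxiliary sets as $R_1,\dots,R_m$, so that $m\le D|E|n+6q$. Put $\tau=m+q^2+q+2$ and
$$L=\bigcup_{i=1}^m1^i0^\tau R_i.$$
Every nonempty residual is of one of three types:

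1. One of the $m+1$ sets $(1^i)^{-1}L$ with $0\le i\le m$. These contain only words of length at least $\tau+q+1$.
2. A set $0^sR_i$ with $0\le s<\tau$.
3. A subset of $\{0,1\}^j$ for some $j\le q$.

Suppose the value is small. For each $s<\tau$ and each hard pair $(v,v')$, a basis must separate $(0^sv,0^sv')$. Only residuals $0^sR_i$ with $R_i$ a label set can do so. Different values of $s$ require different residuals, so Lemmas 1 and 8 give
$$\rho\ge(2-o(1))\,t|E|\tau.\tag{2}$$

Suppose the value is 1. Choose the following residuals:

- all residuals of type 1;
- the sets $0^sR$ for $s<\tau$, where $R$ is auxiliary or one of the label sets chosen in Lemma 8;
- the set $\{\epsilon\}$ and all sets $\{w\in\{0,1\}^j\mid w_s=\sigma\}$ with $1\le s\le j\le q$.

The last $q(q+1)+1$ sets are residuals of auxiliary sets of the first kind, hence of $L$. For every word $w$ in a residual of type 2 or 3, the chosen sets containing $w$ have intersection $\{w\}$. So the chosen sets form a basis, and
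$$\rho\le\tau(D|E|+6q+1)=(1+o(1))\,D|E|\tau.\tag{3}$$

The language has at most $m2^{q+1}$ words, each of length at most $m+\tau+q+1$. It can therefore be listed in polynomial time. All words that are not suffixes of its members have the same column, so
$$\hat\kappa\le1+m2^{q+1}(m+\tau+q+2).$$
Moreover $2^q\le4(n+1)|E|^{2D}|X|$. Thus, for an absolute constant $c_0$ and all sufficiently large $n$,
$$\ln\hat\kappa\le\frac{t}{D-1}+c_0D\ln n\le\theta t,\qquad\text{where }\theta=\frac1{D-1}+\frac{c_0D}{C}.$$
Choose first $D$ and then $C$ so large that $(2-\eta)\theta D<2$. By (3), an algorithm as in Theorem 3 outputs at most $((2-\eta)\theta D+o(1))\,t|E|\tau$ states when the value is 1. This is below the bound (2) by a constant factor. Counting the states of its output therefore decides label cover. □

## Appendix B: Proof of Theorem 5

### The languages

Let $\gamma$ generate the multiplicative group of $\mathrm{GF}(2^n)$. Regard
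$$h_i=(1,\gamma^i,\gamma^{2i},\dots,\gamma^{ni})$$
as a binary vector of length $N=n(n+1)$. By the Vandermonde determinant, any $n+1$ of the vectors $h_0,\dots,h_{2^n-2}$ are linearly independent over $\mathrm{GF}(2^n)$, hence over GF(2).

For $c\ge1$, define a language $K_c$ over the letters $a,\forall,\exists,0,1$. For $i\ge0$ and $y_1,\dots,y_c\in\{0,1\}^N$, it contains

- $a^i\,\forall\,y_1\cdots y_c$ iff $\langle h_i,y_j\rangle=1$ for all $j$,
- $a^i\,\exists\,y_1\cdots y_c$ iff $\langle h_i,y_j\rangle=1$ for some $j$,

and it contains no other words. The residuals $R_i=(a^i)^{-1}K_c$ are distinct for $0\le i\le2^n-2$ and then repeat, so $K_c$ is regular. Put $A_n=K_1$ and $B_n=K_{\lceil\log2n\rceil}$.

For fixed $j$, the vector $h_{i+j}$ is a linear function of $h_i$. Thus membership of any fixed word in $R_i$ is a polynomial of degree at most $c$ in the coordinates of $h_i$. The $R_i$ therefore span a space of dimension at most $(N+1)^c$.

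Every other residual consists of binary words of a single length at most $cN$, and is described by a polynomial of degree at most $c$ in their letters. Complementation adds at most one dimension. Hence
$$d\le(N+1)^c+(cN+1)^{c+1}+1,$$
which gives both rank bounds.

### A hard transition

Consider an RAFA for $K_c$ with fewer than $2^n-1$ states. Let $i$ be the least index such that $R_i$ is not a state language. Some formula $\varphi$ of the automaton defines $R_i$. It is the initial configuration if $i=0$, and otherwise the $a$-transition of a state accepting $R_{i-1}$.

We evaluate $\varphi$ only on words beginning with $\forall$ or $\exists$. Only the residuals $R_j$ contain such words. So we replace all other states by $\bot$ and identify states with equal languages. The remaining variables are distinct residuals $R_j\ne R_i$.

A random *positive* input is $\forall y_1\cdots y_c$, with the $y_j$ independent and uniform subject to $\langle h_i,y_j\rangle=1$. A random *negative* input is $\exists y_1\cdots y_c$, chosen in the same way subject to $\langle h_i,y_j\rangle=0$. The formula $\varphi$ accepts all positive inputs and rejects all negative ones. Linear independence gives the following property.

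(∗) *Any $n$ variables are independent under either distribution. Each variable is true with probability $2^{-c}$ on a positive input, and false with probability $2^{-c}$ on a negative input.*

*Part (a).* Here $c=1$ and $\varphi$ is a DNF. Discard the monomials containing $\bot$. By (∗), a monomial with at most $n$ variables accepts some negative input. So every monomial has more than $n$ variables and accepts at most a fraction $2^{-n}$ of the positive inputs. At least $2^n$ monomials are needed.

*Part (b).* Here $2^{-c}\le1/(2n)$. We use the symmetric approximation method for monotone circuits (see [13]) and give the argument in full. Call a clause or monomial *short* if it has fewer than $n$ variables.

For every monotone CNF $\Gamma$ with short clauses there are monotone DNFs $\Delta$ and $\Xi$ with
$$\Delta\le\Gamma\le\Delta\vee\Xi,$$
where $\Delta$ has short monomials and $\Xi$ has at most $n^n$ monomials of exactly $n$ variables. To construct them, grow a tree from the empty monomial. A monomial with $n$ variables is put into $\Xi$. A shorter one that meets every clause is put into $\Delta$. Any other monomial misses some clause, and we branch by adding one variable of that clause. An assignment satisfying $\Gamma$ satisfies all monomials along some branch ending in $\Delta$ or $\Xi$, which proves the upper inequality. The lower one holds by construction.

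Dually, for every monotone DNF $\Delta$ with short monomials there are monotone CNFs $\Gamma$ and $\Xi'$ with $\Gamma\wedge\Xi'\le\Delta\le\Gamma$. Here $\Gamma$ has short clauses and $\Xi'$ has at most $n^n$ clauses of exactly $n$ variables.

We now assign a pair $\Delta\le\Gamma$ to each subformula of $\varphi$. Variables and constants represent themselves. At a conjunction, take the conjunction of the two CNFs and derive $\Delta$ as above. At a disjunction, take the disjunction of the two DNFs and derive $\Gamma$.

Call a positive input *exceptional* if it satisfies one of the resulting $\Xi$. Call a negative input exceptional if it falsifies one of the $\Xi'$. Induction on subformulas, using $\Delta\le\Gamma$, gives two facts:

- A non-exceptional positive input accepted by a subformula satisfies its $\Delta$.
- A non-exceptional negative input rejected by a subformula falsifies its $\Gamma$.

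Suppose $\varphi$ has $s<2^{n-1}$ operators. By (∗), an input of either kind is exceptional with probability at most $s\,n^n(2n)^{-n}<1/2$. Some negative input therefore falsifies the final $\Gamma$, so this CNF contains a clause. More than half of the positive inputs satisfy the final $\Delta$, and hence this clause. But a short clause holds on a positive input with probability at most $(n-1)/(2n)<1/2$. This contradiction proves (b). □
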